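# How Many Attention Heads Make Up for a Short Prompt?

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi et al. (2024) study how scale changes in-context learning (ICL) through a two-layer, $m$-head transformer optimized for sparse parity on infinitely long prompts. We ask what the best such transformer achieves when the prompt has only $M$ examples, far fewer than the number $K$ of hidden features. For heads with biases, we determine the optimal hinge loss for every $m$ outside two polylogarithmic windows. It is $1$ below $K/M$ heads, $1-4\gamma$ between $K/M$ and $(K/M)^2$ heads, and $0$ above $(K/M)^2$ heads, where $\gamma$ measures the feature–label correlation. Without biases the middle step disappears. On the middle step, every near-optimal model has four times the trivial loss on the rarest kind of query, so the loss on those queries first rises with scale and then vanishes. The main work is the quadratic lower bound. It holds for all polynomially bounded weights, although about $K/M$ heads already determine the answer.

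## 1 Introduction

Language models of different sizes use the same prompt differently (Wei et al., 2023b). On some tasks, performance first falls and then recovers as the model grows (Wei et al., 2023a). Shi et al. (2024) proposed a tractable model for the effect of scale. Each label is the XOR of two unknown hidden features, the learner is a sum of $m$ linear attention heads passed through ReLU, and $m$ measures scale. They optimize on infinitely long prompts and argue that about $2\log_2 K$ heads are needed to handle $K$ features.

On infinitely long prompts, however, the number of heads is not a bottleneck: four heads give zero loss for every $K$ (Remark 3.2). A short prompt changes this. A head that reads many features also adds up their sampling errors, so it can usefully read only about $M$ of them. This suggests that heads and examples can be exchanged, and we ask:

<p align="center"><i>How many heads make up for a short prompt, and what does the best model do when it has too few?</i></p>

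A natural guess is $K/M$ heads, one for each group of $M$ features. These heads do determine the label. We show that the model nevertheless needs the square of this number to output it.

**Our contributions and novelty over existing work:**

- We determine the optimal loss as a function of the number of heads, the prompt length and the label noise (Theorems 4.1 and 4.2). The lower bounds cover all weights of polynomial size, with no assumption on their structure or on training.
- We prove that near-optimal models scale non-monotonically on the rarest queries (Theorem 4.3).
- For the mixture of important and less important features of Shi et al. (2024), we find the scale at which each kind is learned (Theorem 4.4).
- We give a method for width lower bounds beyond the point where the hidden layer already holds the answer. It loses only logarithmic factors (Proposition C.1 and Lemma C.4).

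## 2 Related Work

**Scale and in-context learning.** Our data, loss and measure of scale are those of Shi et al. (2024). They evaluate on finite prompts a network chosen for infinite ones, whereas we optimize at the given prompt length. Zhang et al. (2026) relate capacity to robustness for linear attention in regression. Staircases in width are known for random features and linearized networks (Ghorbani et al., 2021). Here both layers are optimized.

**Heads and parity.** Kozachinskiy et al. (2026), Hsu (2026), Hsu and Xu (2026) and Rajaraman et al. (2026) prove lower bounds for one attention layer computing parity. Their head counts are governed by the number of bits in the parity, so they are constant for two bits. Our bound is polynomial for two bits, because the bits must be located from a noisy sample.

**Sketches and shallow networks.** Our constructions use buckets, as in CountSketch (Charikar et al., 2002). The first threshold $K/M$ reflects the familiar loss of signal-to-noise ratio in linear sketches (Arias-Castro and Eldar, 2011; Price and Woodruff, 2011). Information arguments of that kind cannot give the second threshold (Section 5). Correlation bounds for single neurons (Hajnal et al., 1993) lose a factor equal to the size of the output weights.

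Our proof borrows three ideas. The alternating sum that separates XOR from additive functions goes back to Minsky and Papert (1969). Eldan and Shamir (2016) used the fact that the spectrum of a shallow network lies on few lines. Bubeck et al. (2021) and Bruna (2026) relate width to tensor rank. The new step is to perturb four tasks slightly so that all mixed derivatives of the network become small together.

## 3 Preliminary

**Notations.** We write $[n]=\{1,\dots,n\}$, $e_l$ for a coordinate vector, $\mathrm i=\sqrt{-1}$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. For a random variable, $\|F\|_p=(\mathbb E|F|^p)^{1/p}$.

**Data and task.** Let $G\in\mathbb R^{d\times d}$ be orthogonal and let $\gamma\in(0,1/4)$. A task is a pair $(i,j)$ of distinct indices. An example has a hidden vector $\phi\in\{\pm1\}^d$ with
$$\Pr[\phi]=2^{-d}\big(1+2\gamma(\phi_i+\phi_j)\big),$$
input $x=G\phi$ and label $y=\phi_i\phi_j$. A prompt consists of $M$ independent examples $(X,\mathbf y)$ and an independent query $x_q=G\phi_q$. Each of the $M$ displayed labels is flipped independently with probability $\eta\in[0,1/2)$. The query label $y_q$ is not flipped. The case $\eta=0$ is the data model of Shi et al. (2024).

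Put $\zeta=2\gamma(1-2\eta)$. Let $\xi_t$ be the $t$-th hidden vector multiplied by its displayed label, and let $S=\sum_{t\le M}\xi_t$. Then $\mathbf y^\top X=S^\top G^\top$. Multiplication by the true label swaps coordinates $i,j$ and leaves the others uniform. Hence the $\xi_t$ are independent with
$$\Pr[\xi]=2^{-d}(1+z\cdot\xi),\qquad z=\zeta(e_i+e_j).\tag{1}$$

**Model and loss.** With $\sigma$ the ReLU, let
$$g(X,\mathbf y,x_q)=\sum_{h\in[m]}a_h\,\sigma\Big[\frac{\mathbf y^\top X}{M}W_hx_q+w_h\cdot x_q+b_h\Big].$$
Fix $\kappa\ge2$. The class $\mathcal G_m$ contains all such networks with $|a_h|\le1$ and $\|W_h\|,\|w_h\|,|b_h|\le d^\kappa$. The subclass $\mathcal G_m^0$ has $b_h=0$.

The term $w_h\cdot x_q$ is part of the linear self-attention head in Equation (2) of Shi et al. (2024), since $\|\mathbf y\|^2/M=1$. Their reduced parity model has $w_h=0$ and $b_h=0$, and all our lower bounds apply to it. Under their weight decay, any coefficient of at least $d^{-2\kappa}$ forces a minimizer to satisfy our norm bound, because the zero network has objective $1$.

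Let $\ell(x)=\max(0,1-x)$. For a set $I\subseteq[d]$ of $K$ features, let $\mathcal L_I(g)=\mathbb E\,\ell(y_qg)$, where the task is a uniform pair from $I$.

**Measure prompt shortness by $B$.** The governing quantity is
$$B=\frac{K}{\zeta^2M}.$$

**Assumption 3.1.** The constants $\gamma,\kappa$ are fixed, $d\to\infty$, $d^{1/\kappa}\le\zeta^2M\le K$, and $M\le d^\kappa$.

This assumption holds throughout, and every $o(1)$ depends only on $d,\gamma,\kappa$. We write $x\ll y$ for $x\le y/\log^Cd$, where $C=C(\kappa)$ is fixed in Appendix C.

**Remark 3.2 (Infinite prompts).** When $M=\infty$ and $\eta=0$, we have $S/M=2\gamma(e_i+e_j)$. Take two heads with $a_h=1$ and $W_h=\pm I_{d\times d}/(2\gamma)$. Take two more with $a_h=-1$ and $W_h=\pm G\mathbf 1e_1^\top G^\top/(4\gamma)$. This reduced network outputs
$$|\phi_{q,i}+\phi_{q,j}|-|\phi_{q,1}|=y_q.$$
So the count $2(\log_2d+1)$ in Shi et al. (2024), obtained from sign patterns of diagonal matrices, is not necessary for zero loss. We use none of their theorems.

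## 4 Sparse Parity with Short Prompts

### 4.1 Optimal Solution

> **Theorem 4.1 (Optimal loss with biases).** In each of the three ranges below, $\min_{g\in\mathcal G_m}\mathcal L_I(g)=\Lambda(m,B)+o(1)$, where
> $$\Lambda(m,B)=\begin{cases}1,& m\ll B,\\ 1-4\gamma,& B\ll m\ll B^2,\\ 0,& B^2\ll m.\end{cases}$$
> The last two values are attained, up to $o(1)$, with $O(B\log d)$ and $O(B^2\log^2d)$ heads.

> **Theorem 4.2 (Optimal loss without biases).** The value $\min_{g\in\mathcal G^0_m}\mathcal L_I(g)$ is $1-o(1)$ if $m\ll B^2$, and is $o(1)$ if $B^2\ll m$.

*Proof sketch.* Full proofs are in Appendices B and C. For the upper bounds, split the features into buckets small enough to be read reliably. A few heads per bucket give the middle value, and a few heads per pair of buckets give zero.

For the lower bounds, fix the query. Choose features $i,j$ on which it is $+1$ and $i',j'$ on which it is $-1$. The tasks $(i,j),(i',j),(i,j'),(i',j')$ have labels $+,-,-,+$. Their mean vectors form a parallelogram with independent random sides $u,v$.

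The frequencies of the network that survive the sampling noise lie near a union $\mathcal V$ of $m$ subspaces of bounded dimension. When $m\ll B^2$, we can move $u,v$ slightly to $u',v'$ so that every mixed monomial $(u'\cdot s)^\alpha(v'\cdot s)^\beta$ of logarithmic degree agrees on $\mathcal V$ with a polynomial of small norm. This gives a slight reweighting of the four prompt distributions under which the alternating sum of the network's means is almost zero. The four hinge losses then add up to at least $4-o(1)$. ∎

**What does the model compute at each scale?** A small model cannot improve on the output $0$. A medium model can find the two relevant bits of the query, but can do no better than add a score for each. A large model can multiply them. By Theorem 4.2, the reduced model of Shi et al. (2024) gains nothing over the zero network while $m\ll B^2$.

### 4.2 Behavior Difference

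Let $\ell_+,\ell_0,\ell_-$ be the expected loss conditional on $\phi_{q,i}+\phi_{q,j}=2,0,-2$. Then
$$\mathcal L_I=(\tfrac14+\gamma)\ell_++\tfrac12\ell_0+(\tfrac14-\gamma)\ell_-.\tag{2}$$
Thus $\ell_-$ is the loss on the rarest kind of query.

> **Theorem 4.3 (Behavior difference on rare queries).** Let $g\in\mathcal G_m$ have loss within $o(1)$ of the optimum.
> 1. If $m\ll B$, then $\ell_-\le2+o(1)$.
> 2. If $B\ll m\ll B^2$, then $\ell_-=4+o(1)$ and $\ell_+,\ell_0=o(1)$.
> 3. If $B^2\ll m$, then $\ell_-=o(1)$.

**Implications.** Moving from a small model to a medium one at least doubles the loss on rare queries, up to $o(1)$, and moving to a large one removes it. This is U-shaped scaling in the sense of Wei et al. (2023a). Here it is forced by optimality, so better optimization of the same objective cannot avoid it.

Next consider the task mixture of Shi et al. (2024), in which the features in $[k]$ are important. With probability $1-p_{\mathcal T}$ the task is a uniform pair inside $[k]$. Otherwise it is uniform over all remaining pairs.

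> **Theorem 4.4 (Behavior difference across features).** Suppose $\zeta^2M\le k=o(d)$. Put $B_1=k/(\zeta^2M)$ and $B_2=(d-k)/(\zeta^2M)$. Whenever $\Lambda(m,B_1)$ and $\Lambda(m,B_2)$ are defined, the optimal loss over $\mathcal G_m$ is
> $$(1-p_{\mathcal T})\Lambda(m,B_1)+p_{\mathcal T}\Lambda(m,B_2)+O(k/d)+o(1).$$

**Implications.** Tasks on important features are solved from about $B_1^2$ heads, and the others from about $B_2^2$ heads. So the picture of Shi et al. (2024), that larger models reach beyond the important features, does hold for optimal models on short prompts. The head counts involved are polynomial in the number of features.

## 5 More Discussions about Noise and Depth

**Sampling noise and label noise.** Both enter only through $B$. Within Assumption 3.1, the threshold for vanishing loss is
$$(1-2\eta)^2\,M\sqrt m\;\approx\;K,$$
up to logarithmic factors. Shortening the prompt by a large factor costs the square of that factor in heads. Weakening the label signal $1-2\eta$ costs the fourth power. Larger models therefore tolerate more noise when they are optimized for it. This is compatible with large models being fragile under noise they were not optimized for, which is the setting of Shi et al. (2024).

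**Depth.** The medium network $g_1$ of Appendix B outputs $1,-1,-3$ on the three kinds of query. It is wrong on almost every rare query, yet $|g_1+1|-1=y_q$ with probability $1-o(1)$. One more layer with two ReLU units therefore gives loss $o(1)$ from $O(B\log d)$ heads. The second threshold comes from the shallow readout and not from missing information.

## 6 Conclusion

In the two-layer model of in-context parity, $M$ examples and $K$ features call for $(K/M)^2$ heads, up to logarithmic factors. With fewer heads, the best model is no better than an additive one. With biases and more than about $K/M$ heads, it serves the common queries at the expense of the rare ones.

# Appendix

## A Limitations

The thresholds are located up to a power of $\log d$ that depends on $\kappa$. The lower bounds concern hinge loss and polynomially bounded weights, and they do not bound classification error. The constructions use $w_h$ or $b_h$, so for the fully reduced model we prove only the lower bound. We treat parities of two features and global optima. We do not study training, and we report no experiments.

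## B Deferred Proof for the Upper Bounds

Partition $I$ into $O(B\log d)$ buckets, each of size at most $\zeta^2M/(6000\log d)$. For a bucket $J$, put
$$T_J=\frac1{\zeta M}\sum_{l\in J}S_l\,\phi_{q,l}=\frac{\mathbf y^\top X}{M}\cdot\frac{G\,\mathrm{diag}(\mathbf 1_J)\,G^\top}{\zeta}\,x_q .$$
Fix any query and any task, not necessarily inside $I$. By (1), $\mathbb ET_J=\sum_{l\in J\cap\{i,j\}}\phi_{q,l}$.

Split $\zeta MT_J$ into the contributions of $i$, of $j$, and of the other coordinates. Each is a sum of at most $M|J|$ independent signs. Hoeffding's inequality gives
$$\Pr\big[|T_J-\mathbb ET_J|>\tfrac18\big]\le6\exp\Big(-\frac{\zeta^2M}{1152|J|}\Big)\le6d^{-5}.$$
The networks below are bounded by $O(d^2)$. At a cost of $o(1)$ in loss, we may therefore assume that every $T_J$ is within $1/8$ of its mean. A uniform task in $I$ has both indices in one bucket with probability $O(1/\log d)$.

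**The medium network.** Let $g_1=\sum_J\chi_1(T_J)$, where
$$\chi_1(x)=\sigma(x-\tfrac14)-\sigma(x-\tfrac34)-3\sigma(-x-\tfrac14)+3\sigma(-x-\tfrac34).$$
This function is $-3/2$ for $x\le-3/4$, zero for $|x|\le1/4$, and $1/2$ for $x\ge3/4$. If $i,j$ lie in different buckets, $g_1$ equals $1,-1,-3$ on the three kinds of query, with losses $0,0,4$. In every case $|g_1|\le3$. Hence $\mathcal L_I(g_1)=1-4\gamma+o(1)$.

**The large network.** Let
$$\chi_2(x)=1+2\big[\sigma(x-\tfrac54)+\sigma(x+\tfrac54)-\sigma(x-\tfrac74)-\sigma(x+\tfrac74)\big].$$
This function is $0$ for $|x|\le5/4$ and $1$ for $|x|\ge7/4$. Summing over unordered pairs of buckets, put
$$g_2=\sum_{\{J,J'\}}\big[\chi_2(T_J+T_{J'})-\chi_2(T_J-T_{J'})\big].$$
Replacing each $T_J$ by its mean changes no term. A term vanishes if either mean is zero. Otherwise both means are signs, and the term is their product. So $g_2=y_q$ when $i,j$ lie in different buckets, and $g_2=0$ otherwise. Hence $\mathcal L_I(g_2)=o(1)$.

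The constant in $\chi_2$ cancels in $g_2$. The thresholds come in pairs $\pm t$, so they can be replaced by $\pm t\phi_{q,1}=\pm t\,(Ge_1)\cdot x_q$. Thus $g_2$ needs no biases.

In both networks, the factors $2$ and $3$ can be moved inside $\sigma$. All parameters then have norm $O(\sqrt d/\zeta)\le d^\kappa$, since $1/\zeta\le\sqrt M$. The zero network has loss $1$. This proves the upper bounds in Theorems 4.1 and 4.2. ∎

## C Deferred Proof for the Lower Bounds

Throughout, $d$ is large and
$$R=d^{\kappa+2},\qquad p=\lceil60\log R\rceil,\qquad\delta=\frac1{p^3\sqrt M}.$$
Let $D=D(\kappa)$ be the constant of Lemma C.3, and take $C=D+14$ in the definition of $\ll$. We may assume $1\le m\le B^2\le R$.

### C.1 Proof of Theorems 4.1–4.4

**Ridge sums.** Given $r_1,\dots,r_m\in\mathbb R^d$, let $\mathcal R$ be the set of functions
$$f(S)=\sum_{h\in[m]}f_h(r_h\cdot S),$$
where each $f_h$ is $2\pi$-periodic, $R$-Lipschitz and bounded by $R$.

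Fix a query $\phi$, and write $g_\phi(S)$ for the network's output. Take $r_h=G^\top W_hG\phi/(Md^{\kappa+1})$, so that $|r_h\cdot S|\le1$ always. Head $h$ is a function of $r_h\cdot S$ whose size and Lipschitz constant on $[-1,1]$ are at most $3d^{\kappa+1}$. Extend it periodically by linear interpolation. This shows $g_\phi\in\mathcal R$, and also $g_{-\phi}\in\mathcal R$ with the same directions.

**Four tasks.** Let $I_+,I_-\subseteq I$ be disjoint sets of size at least $K/3$. Draw $i,j\in I_+$ and $i',j'\in I_-$ independently and uniformly. For $\nu\in\{0,1\}^2$, put
$$u=\zeta(e_{i'}-e_i),\quad v=\zeta(e_{j'}-e_j),\quad z_\nu=\zeta(e_i+e_j)+\nu_1u+\nu_2v,\quad y_\nu=(-1)^{\nu_1+\nu_2}.$$
When the four indices are distinct, each $z_\nu$ is the mean vector of a task. Write $\mathbb E_\nu$ for expectation over $\xi_1,\dots,\xi_M$ under that task.

A function $\omega_\nu(\xi_1,\dots,\xi_M)$ is an *admissible weight* if, under $\mathbb E_\nu$, it has mean $1$ and $\|\omega_\nu-1\|_p\le1/(ep)$.

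**Proposition C.1.** Fix $r_0,r_1,\dots,r_m\in\mathbb R^d$. With probability $1-o(1)$, the four indices are distinct and the following hold.

(a) If $m\ll B^2$, there are admissible weights such that
$$\sum_\nu y_\nu\mathbb E_\nu[\omega_\nu f]=O(1/R)\quad\text{for all }f\in\mathcal R,$$
and $\mathbb E_{00}[\omega_{00}\,r_0\cdot S]=\mathbb E_{11}[\omega_{11}\,r_0\cdot S]$.

(b) If $m\ll B$, there are admissible weights such that $\mathbb E_{0t}[\omega_{0t}f]-\mathbb E_{1t}[\omega_{1t}f]=O(1/R)$ for $t=0,1$ and all $f\in\mathcal R$.

We prove this in Appendix C.2, and first deduce the theorems.

**From weights to hinge loss.** By Markov's inequality, $|\omega_\nu-1|\le1/p$ except with probability $e^{-p}$. Also $|f|\le R^2$ and $\|\omega_\nu\|_2\le2$. Applying Cauchy–Schwarz on the exceptional event gives
$$(1+\tfrac1p)\,\mathbb E_\nu\ell(y_\nu f)\ \ge\ 1-y_\nu\mathbb E_\nu[\omega_\nu f]-O(1/R).\tag{3}$$

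**Averaging over queries.** Draw $\phi$ uniformly and let $I_\pm=\{l\in I:\phi_l=\pm1\}$. Let $\mathcal E$ be the event that both sets have size at least $K/2-K^{2/3}$ and that the conclusion of Proposition C.1 holds. Then $\Pr[\mathcal E]=1-o(1)$.

On $\mathcal E$, corner $\nu$ produces any given query and ordered task with probability at most $2^{-d}(K/2-K^{2/3})^{-2}$. Under the data distribution conditioned on the corresponding two query bits, that outcome has probability $4\cdot2^{-d}/(K(K-1))$. The ratio is $1+o(1)$. Losses are nonnegative, so
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathbb E_\nu\ell(y_\nu g_\phi)\big]\le(1+o(1))\cdot\begin{cases}\ell_+,&\nu=00,\\ \ell_0,&\nu=01,10,\\ \ell_-,&\nu=11.\end{cases}\tag{4}$$
The same holds for $g_{-\phi}$ with $\ell_+$ and $\ell_-$ exchanged.

*Proof of Theorems 4.1 and 4.3.* Suppose $m\ll B$. Add (3) over each pair of corners in part (b), and apply (4). This gives $\ell_++\ell_0\ge2-o(1)$ and $\ell_-+\ell_0\ge2-o(1)$. By (2),
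$$\mathcal L_I=(\tfrac14+\gamma)(\ell_++\ell_0)+(\tfrac14-\gamma)(\ell_-+\ell_0)\ge1-o(1).$$
Equality up to $o(1)$ forces $\ell_-+\ell_0\le2+o(1)$.

Suppose $m\ll B^2$. Adding (3) over all four corners and using part (a) gives $\ell_++2\ell_0+\ell_-\ge4-o(1)$. By (2),
$$\mathcal L_I=(\tfrac14-\gamma)(\ell_++2\ell_0+\ell_-)+2\gamma(\ell_++\ell_0)\ge1-4\gamma-o(1).$$
Equality up to $o(1)$ forces $\ell_+,\ell_0=o(1)$ and $\ell_-=4+o(1)$.

Appendix B gives the matching upper bounds. Part 3 of Theorem 4.3 follows from (2). ∎

*Proof of Theorem 4.2.* Without biases, each preactivation is odd in $\phi$. Since $\sigma(x)-\sigma(-x)=x$, we have $g_\phi-g_{-\phi}=r_0\cdot S+\text{const}$ for some $r_0$ depending on $\phi$. Apply Proposition C.1(a) with this $r_0$.

Put $\mu_{00}=4\gamma$, $\mu_{11}=-4\gamma$ and $\mu_{01}=\mu_{10}=0$. By (3),
$$\begin{aligned}&(1+\tfrac1p)\sum_\nu\big[(1+\mu_\nu)\mathbb E_\nu\ell(y_\nu g_\phi)+(1-\mu_\nu)\mathbb E_\nu\ell(y_\nu g_{-\phi})\big]\\&\quad\ge8-\sum_\nu y_\nu\mathbb E_\nu[\omega_\nu(g_\phi+g_{-\phi})]-\sum_\nu\mu_\nu y_\nu\mathbb E_\nu[\omega_\nu(g_\phi-g_{-\phi})]-o(1).\end{aligned}$$
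On the right, the first sum is $O(1/R)$ and the second is zero. By (4) and (2), the left side times $\mathbf 1_{\mathcal E}$ has expectation at most $(8+o(1))\mathcal L_I(g)$. Hence $\mathcal L_I(g)\ge1-o(1)$. ∎

*Proof of Theorem 4.4.* A less important task lies inside $[d]\setminus[k]$ with probability $1-O(k/d)$, and is then uniform there. Theorem 4.1 for $I=[k]$ and for $I=[d]\setminus[k]$ gives the lower bound.

For the upper bound, add the appropriate networks of Appendix B for these two sets. Each uses at most $m/2$ heads. On the event considered there, each outputs zero when the task misses its set, and each is bounded by $3$. Tasks with one index in each set have probability $O(k/d)$. ∎

### C.2 Proof of Proposition C.1

For $\theta\in\mathbb R^d$, define $c=c(\theta)\in\mathbb R$ and $s=s(\theta)\in\mathbb R^d$ by
$$c=\prod_l\cos\theta_l,\qquad s_l=\sin\theta_l\prod_{l'\ne l}\cos\theta_{l'}.$$
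For uniform $\xi$, we have $\mathbb Ee^{\mathrm i\theta\cdot\xi}=c$ and $\mathbb E\,\xi e^{\mathrm i\theta\cdot\xi}=\mathrm is$. Bessel's inequality gives $c^2+\|s\|^2\le1$.

For a task with mean vector $z$, let $\psi_t=\xi_t/(1+z\cdot\xi_t)$. These vectors are independent and centered. For a tensor $Q$ of order $n\ge1$, write $Q(s)=\langle Q,s^{\otimes n}\rangle$ and
$$\Psi[Q]=\sum_{t_1<\dots<t_n}\langle Q,\psi_{t_1}\otimes\dots\otimes\psi_{t_n}\rangle .$$
By (1), $\Psi[Q]$ has mean zero and
$$\mathbb E\big[\Psi[Q]\,e^{\mathrm i\theta\cdot S}\big]=\binom Mn\mathrm i^n\,Q(s)\,(c+\mathrm iz\cdot s)^{M-n}.\tag{5}$$

We prove part (a) in four steps.

**Step 1: perturb the parallelogram.** Let $V_h$ be the subspace that Lemma C.3 assigns to $r_h$, and let $\mathcal V=\bigcup_{h\in[m]}V_h$. The vectors $u,v$ are independent, with second-moment matrices at most $\lambda I_{d\times d}$ for $\lambda=6\zeta^2/K$. Thus $\lambda/\delta^2=6p^6/B$.

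Apply Lemma C.4. Its failure probability is $O(p^6/B+mp^{D+13}/B^2)$, which is $o(1)$ because $1\le m\ll B^2$. The indices are distinct except with probability $O(1/K)$. Outside these events, we obtain $u',v'\perp r_0$, within $\delta$ of $u,v$, that satisfy (9).

By (9) and the binomial theorem, for each $2\le n\le p$ there is a tensor $Q_n$ with
$$\|Q_n\|\le(4\delta)^n,\qquad Q_n(s)=((u'+v')\cdot s)^n-(u'\cdot s)^n-(v'\cdot s)^n\quad\text{for }s\in\mathcal V.\tag{6}$$
Put $z'_\nu=z_{00}+\nu_1u'+\nu_2v'$. Then $\|z'_\nu-z_\nu\|\le2\delta$. Since $\|z_\nu\|^2<1/2$, we also have $\|z_\nu'\|^2\le3/4$.

**Step 2: define the weights.** At each corner, form $\psi_t$ and $\Psi$ using $z=z_\nu$. Set
$$\omega_{00}=1-\sum_{n=2}^p\Psi[Q_n],$$
and for $\nu\ne00$ set
$$\omega_\nu=\prod_{t\le M}\big(1+(z'_\nu-z_\nu)\cdot\psi_t\big)=1+\sum_{n=1}^M\Psi\big[(z'_\nu-z_\nu)^{\otimes n}\big].$$
Lemma C.2 gives $\|\omega_\nu-1\|_p\le\sum_{n\ge1}(4C_\gamma/p^2)^n\le1/(ep)$. So the weights are admissible.

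We have $\mathbb E_{11}[\omega_{11}S]=Mz'_{11}$. Also $\mathbb E_{00}[\omega_{00}S]=Mz_{00}$, because each term of $\Psi[Q_n]$ involves at least two independent centered vectors. Since $u',v'\perp r_0$, the second claim of (a) follows.

**Step 3: bound one frequency.** Write $\chi_\nu=c+\mathrm iz'_\nu\cdot s$. By (5), $\sum_\nu y_\nu\mathbb E_\nu[\omega_\nu e^{\mathrm i\theta\cdot S}]$ equals
$$\Phi(c,s):=\sum_\nu y_\nu\chi_\nu^M-\sum_{n=2}^p\binom Mn\mathrm i^nQ_n(s)\chi_{00}^{M-n}.\tag{7}$$
Admissibility gives $|\Phi|\le8$ at every $\theta$. We claim that
$$|\Phi|=O(R^{-3})\quad\text{at }\theta=\tau r_h,\ \text{ for }h\in[m]\text{ and integers }|\tau|\le R^6.\tag{8}$$
Put $x=M(1-c^2)$. On the ball $\|s\|^2\le1-c^2$, we have
$$|\chi_\nu|^2\le1-\frac{x}{4M},\qquad\binom Mn|Q_n(s)|\le\frac{(4\sqrt x/p^3)^n}{n!}.$$

If $x>p$, then using $n\le p\le M/2$,
$$|\Phi|\le4e^{-x/8}+e^{4\sqrt x/p^3-x/16}\le5e^{-p/20}\le5R^{-3}.$$

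Now let $x\le p$, and keep $c$ fixed. On the same ball, each power of $\chi_\nu$ in (7) has size at most $1$ and gradient at most $M$. The factor $\binom MnQ_n$ has size at most $1/n!$ and gradient at most $M/(n-1)!$. So $\Phi$ is $O(M)$-Lipschitz in $s$ there.

By Lemma C.3, replacing $s$ by its orthogonal projection onto $V_h$ changes $\Phi$ by $O(MR^{-4})=O(R^{-3})$. The projection stays in the ball, so we may assume $s\in\mathcal V$. Put $A_1=Mu'\cdot s$ and $A_2=Mv'\cdot s$. The first sum in (7) expands as
$$\sum_{n=2}^M\binom Mn\frac{\mathrm i^n}{M^n}\big[(A_1+A_2)^n-A_1^n-A_2^n\big]\chi_{00}^{M-n}.$$
By (6), the second sum is this expansion truncated at $n=p$. There are two cases.

- Suppose $|A_1|,|A_2|\le1$. Then $|\Phi|\le\sum_{n>p}2^n/n!\le e^{-p}$.
- Otherwise assume, by symmetry, that $|A_1|>1$. By (9),
$$|A_1|^{p-1}|A_2|\le(2\delta M\|s\|)^p\le e^{-p}.$$
So $|A_2|\le e^{-p}$, and every mixed monomial in $A_1,A_2$ of degree at most $p$ has size at most $e^{-p}$. The second sum in (7) is therefore at most $e^2e^{-p}$. In the first sum, pair the corners that differ by $v'$, and use $|a^M-b^M|\le M|a-b|$ on the unit disc. That sum is at most $2|A_2|$. Hence $|\Phi|\le10e^{-p}$.

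This proves (8).

**Step 4: sum over frequencies.** Parseval's identity gives $\sum_\tau\tau^2|\hat f_h(\tau)|^2\le R^2$. By Cauchy–Schwarz,
$$\sum_\tau|\hat f_h(\tau)|\le3R,\qquad\sum_{|\tau|>R^6}|\hat f_h(\tau)|=O(R^{-2}).$$
Use (8) for $|\tau|\le R^6$ and $|\Phi|\le8$ for the other frequencies. Each head contributes $O(R^{-2})$ to $\sum_\nu y_\nu\mathbb E_\nu[\omega_\nu f]$. Since $m\le R$, part (a) follows.

**Part (b).** Let $u'$ be the projection of $u$ onto the orthogonal complement of the span of $\mathcal V$. Then $\mathbb E\|u-u'\|^2\le\lambda mD$. So $\|u-u'\|\le\delta$ except with probability $6p^6mD/B=o(1)$.

Take $\omega_{0t}=1$, and define $\omega_{1t}$ by the product in Step 2 with $z'_{1t}=z_{0t}+u'$. These weights are admissible. The analogue of (7) is
$$(c+\mathrm iz_{0t}\cdot s)^M-(c+\mathrm i(z_{0t}+u')\cdot s)^M.$$
On the ball $\|s\|^2\le1-c^2$, this has size at most $2e^{-x/8}$ and is $2M$-Lipschitz in $s$. It vanishes for $s\in\mathcal V$. So it satisfies (8), and Step 4 applies unchanged. ∎

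### C.3 Auxiliary Lemmas

The first lemma is a standard hypercontractive estimate.

**Lemma C.2.** Let $C_\gamma=1/(1-4\gamma)$. For every task and every tensor $Q$ of order $n$,
$$\|\Psi[Q]\|_p\le(C_\gamma p\sqrt M)^n\|Q\|.$$

*Proof.* Since $1+z\cdot\xi\ge1-4\gamma$, Khintchine's inequality gives $\|w\cdot\psi_t\|_p\le C_\gamma\sqrt p\,\|w\|$ for all $w$. We use the following inequality of Rio (2009): if $p\ge2$ and $\mathbb E[Y\mid Z]=0$, then
$$\|Z+Y\|_p^2\le\|Z\|_p^2+(p-1)\|Y\|_p^2.$$

Consider any $F=\sum_{T\subseteq[M]}\langle Q_T,\bigotimes_{t\in T}\psi_t\rangle$. Write $F=F_0+\sum_{l\in[d]}F_l\psi_{M,l}$, where $F_0,\dots,F_d$ depend only on earlier examples. The two inequalities above and the triangle inequality in $L^{p/2}$ give
$$\|F\|_p^2\le\|F_0\|_p^2+(C_\gamma p)^2\Big\|\sum_{l\in[d]}F_l^2\Big\|_{p/2}\le\|F_0\|_p^2+(C_\gamma p)^2\sum_{l\in[d]}\|F_l\|_p^2.$$
Induction on $M$ yields $\|F\|_p^2\le\sum_T(C_\gamma p)^{2|T|}\|Q_T\|^2$. For $F=\Psi[Q]$, this sum has $\binom Mn\le M^n$ equal terms. ∎

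The next lemma controls heads that exploit the integrality of $S$. It is in the spirit of Chang's (2002) lemma that a large spectrum has small dimension.

**Lemma C.3.** There is a constant $D=D(\kappa)$ with the following property. For every $r\in\mathbb R^d$, there is a subspace $V$ of dimension at most $D$ such that $\mathrm{dist}(s(\tau r),V)\le R^{-4}$ for all integers $|\tau|\le R^6$ with $M(1-c(\tau r)^2)\le p$.

*Proof.* For each such $\tau$, reduce $\tau r$ modulo $\pi\mathbb Z^d$ to a vector $\vartheta_\tau\in[-\pi/2,\pi/2)^d$. On this interval $\cos^2t\le e^{-t^2}$. Hence
$$\|\vartheta_\tau\|^2\le2p/M\le\rho^2,\qquad\rho:=d^{-1/(3\kappa)}.$$

Suppose $\vartheta_{\tau_1},\dots,\vartheta_{\tau_n}$ are linearly independent, and let $N=\lfloor1/(n\rho)\rfloor$. The integers $\sum_tk_t\tau_t$, for $k_t\in\{0,\dots,N\}$, are all distinct. Indeed, if two coincide, then $\sum_t(k_t-k'_t)\vartheta_{\tau_t}$ lies in $\pi\mathbb Z^d$ and has norm at most $1$. It is therefore zero, so $k=k'$. Counting these integers gives
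$$(n\rho)^{-n}\le(N+1)^n\le2R^6/\rho+1.$$
For large $d$, this fails at $n=\lceil18\kappa(\kappa+2)\rceil+2$. So the vectors $\vartheta_\tau$ span a space $E$ of bounded dimension.

Finally, $s(\tau r)=c(\tau r)\tan\vartheta_\tau$, with the tangent taken coordinatewise. Replacing $\tan$ by its Taylor polynomial of degree $D'$ causes an error of norm $O_{D'}(\rho^{D'+1})$. This is at most $R^{-4}$ for a suitable constant $D'$. Let $V$ be the span of all coordinatewise products of between $1$ and $D'$ vectors from a basis of $E$, with repetition allowed. ∎

For the last lemma, let $\mathcal V$ be a union of $m$ subspaces of dimension at most $D$. Let $\mathcal A_n$ be the space of restrictions to $\mathcal V$ of homogeneous polynomials of degree $n$. For $n\le p$, its dimension is at most $H:=m(p+1)^D$. Give it the quotient Hilbert norm
$$\|F\|_{\mathcal V}=\min\{\|Q\|:\ Q\text{ has order }n,\ Q(s)=F(s)\text{ for all }s\in\mathcal V\}.$$
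This is the Drury–Arveson norm restricted to $\mathcal V$ (Arveson, 1998). Taking tensor products shows $\|FF'\|_{\mathcal V}\le\|F\|_{\mathcal V}\|F'\|_{\mathcal V}$. Also $|F(s)|\le\|F\|_{\mathcal V}\|s\|^n$ on $\mathcal V$. We identify a vector $w$ with the linear form $s\mapsto w\cdot s$, so that $\|w\|_{\mathcal V}\le\|w\|$.

**Lemma C.4.** Let $u,v$ be independent random vectors with $\mathbb Euu^\top,\mathbb Evv^\top\preceq\lambda I_{d\times d}$. Fix $r_0\in\mathbb R^d$ and put $\varepsilon=\lambda/\delta^2$. With probability at least $1-2\varepsilon-(2p+3)H\varepsilon^2$, there are $u',v'\perp r_0$ with $\|u-u'\|,\|v-v'\|\le\delta$ and
$$\|u'^{\,\alpha}v'^{\,\beta}\|_{\mathcal V}\le(2\delta)^{\alpha+\beta}\quad\text{for all }\alpha,\beta\ge1\text{ with }\alpha+\beta\le p.\tag{9}$$

*Proof.* **First, multiplication by $u$ has few large singular values.** The map $\mathbb R^d\otimes\mathcal A_n\to\mathcal A_{n+1}$ given by $w\otimes F\mapsto wF$ is a contraction. Indeed, if $Q_l$ is a minimal tensor for $F_l$, then $\sum_le_l\otimes Q_l$ represents $\sum_le_lF_l$ and has squared norm $\sum_l\|F_l\|_{\mathcal V}^2$.

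For $n<p$, this map has rank at most $H$, so its squared Hilbert–Schmidt norm is at most $H$. Let $U_n:\mathcal A_n\to\mathcal A_{n+1}$ be multiplication by $u$. Then $\|U_n\|_{\rm HS}^2$ is a positive semidefinite quadratic form in $u$ with trace at most $H$. Therefore
$$\mathbb E\|U_n\|_{\rm HS}^2\le\lambda H.\tag{10}$$
Let $Y_n\subseteq\mathcal A_n$ be spanned by the right singular vectors of $U_n$ with singular value above $\delta$. By (10), $\mathbb E\dim Y_n\le\varepsilon H$.

**Second, we project $v$ away from these directions.** Define
$$E_u=\{w\in\mathbb R^d:\ w\perp r_0,\ \text{ and }u^{n-1}w\perp Y_n\text{ for }2\le n<p\}.$$
This subspace depends only on $u$, and its expected codimension is at most $1+p\varepsilon H$. Induction on $\alpha$ gives
$$\|u^\alpha w\|_{\mathcal V}\le\delta^{\alpha-1}\|uw\|_{\mathcal V}\quad\text{for }w\in E_u,\ 1\le\alpha<p.$$
Let $v'$ be the orthogonal projection of $v$ onto $E_u$, and define $u'$ symmetrically. Independence and (10) give
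$$\mathbb E\|u-u'\|^2,\ \mathbb E\|v-v'\|^2\le\lambda(1+p\varepsilon H),$$
$$\mathbb E\|uv\|_{\mathcal V}^2,\ \mathbb E\|uv'\|_{\mathcal V}^2,\ \mathbb E\|u'v\|_{\mathcal V}^2\le\lambda^2H.$$
Put $\bar u=u-u'$ and $\bar v=v-v'$. By Markov's inequality, with the stated probability, $\|\bar u\|,\|\bar v\|\le\delta$ and these three products have norm at most $\delta^2$. On this event,
$$\|u^\alpha v'\|_{\mathcal V},\ \|u'v^\alpha\|_{\mathcal V}\le\delta^{\alpha+1}\quad\text{for }1\le\alpha<p.\tag{11}$$

**Third, the two perturbations are compatible.** The identity $\bar uv'=uv-u'v-\bar u\bar v$ gives $\|\bar uv'\|_{\mathcal V}\le3\delta^2$. Expand $u'^{\,\alpha}v'=(u-\bar u)^\alpha v'$ into $2^\alpha$ terms. By (11) and submultiplicativity, each term that contains $u$ has norm at most $\delta^{\alpha+1}$. The remaining term $\pm\bar u^{\alpha-1}(\bar uv')$ has norm at most $3\delta^{\alpha+1}$. Hence
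$$\|u'^{\,\alpha}v'\|_{\mathcal V}\le(2^\alpha+2)\delta^{\alpha+1}\le(2\delta)^{\alpha+1}.$$
By symmetry, this proves (9) whenever $\alpha=1$ or $\beta=1$. For $\alpha,\beta\ge2$, factor
$$u'^{\,\alpha}v'^{\,\beta}=(u'^{\,\alpha-1}v')\,(u'v'^{\,\beta-1}).$$
The two factors have norms at most $(2\delta)^\alpha$ and $(2\delta)^\beta$, which gives (9). ∎
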